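\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\newtheorem{mypro}{Proposition}
\newtheorem{mytho}{Theorem}
\newtheorem{mydef}{Definition}
\def\bE{\mathbb{E}}
\def\bR{\mathbb{R}}
\def\bC{\mathbb{C}}
\def\bK{\mathbb{K}}
\def\bZ{\mathbb{Z}}
\def\cF{\mathcal{F}}
\def\cE{\mathcal{E}}
\def\cO{\mathcal{O}}
\def\g{\mathsf{g}}
\def\tr{\operatorname{tr}}
\def\re{\operatorname{Re}}
\def\im{\operatorname{Im}}

\title{Accuracy Limits for Polynomial Gradient Diffusions\\ Observed with Signal-Independent Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a stationary diffusion is seen only through data at $L^4$ distance $\rho$ from it, its parameters cannot in general be estimated to better than order $\rho$. We study how much is gained when the errors are independent of the diffusion but have unknown law and arbitrary serial dependence. Our models are compact families of centered gradient diffusions in $\bR^r$, sampled $N$ times at a fixed step, whose potential is a polynomial of degree at least four with positive definite leading form. For these models the accuracy $\rho^4+N^{-1/2}$ is always attainable. If the potentials are even and the empirical $L^4$ size of the errors is below a fixed threshold, the term $\rho^4$ disappears. The same holds without symmetry under a threshold on exponential moments. Under fourth moments alone, the exponent $4$ is optimal. For the potential $x^4/4-hx$ with any $h\ne0$, and a large enough time step, we construct two models at distance of order $\rho^4$, with centered stationary ergodic errors of size at most $\rho$, whose data have the same law.
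\end{abstract}

\section{Introduction}

A stochastic differential equation fitted to data rarely describes those data exactly. Sensors drift, background signals are superimposed on the variable of interest, and unresolved scales leave their trace in the record. Estimators designed for exact data can then be badly biased \cite{PS,ABT}. The \emph{indirect observability} framework treats this difficulty without modeling the errors. It assumes only that the observable process $Y_t$ is within $L^4$ distance $\rho$ of the unobservable process $X_t$.

In this framework, Azencott, Ren and Timofeyev \cite{ART} estimate lagged covariances, and parameters depending smoothly on them, with accuracy of order $\rho$. They use the data $Y_t=(1+\rho)X_t$ to argue that this order is optimal. In that example the error is a multiple of the signal. Here we ask how far the rate can be improved when the error process $Y-X$ is independent of $X$. We add no other structure: the errors may be non-stationary, may decorrelate more slowly than $X_t$, or may be deterministic.

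It is easy to see that lagged covariances then cannot give an accuracy better than $\rho^2$, and that no estimator can for Ornstein--Uhlenbeck processes. Non-Gaussian diffusions behave differently. We consider compact families of centered gradient diffusions whose potential is a polynomial of degree at least four with positive definite leading form. For $N$ observations at a fixed time step we prove three results.
\begin{itemize}
\item For even potentials, in any dimension, errors below a fixed empirical $L^4$ size produce \emph{no asymptotic bias}. All drift and diffusion parameters are estimated at speed $N^{-1/2}$. For general potentials this remains true under a threshold on exponential moments (Theorem \ref{ThExact}).
\item For general potentials and errors of $L^4$ size $\rho$, the accuracy $\rho^4+N^{-1/2}$ is attainable (Theorem \ref{ThFour}).
\item For the potential $x^4/4-hx$ with $h\ne0$, sampled at a large enough step, no estimator beats $\rho^4$, even for centered stationary ergodic errors and infinitely many observations (Theorem \ref{ThLower}).
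\end{itemize}

Hidden dynamics have been estimated by deconvolution when the error law is known \cite{DST,EP}. The closest work for an unknown error law is that of Gassiat and Rousseau \cite{GR} and of Gassiat, Le Corff and Leh\'ericy \cite{GLL1,GLL2}. The last two papers use zeros of Laplace transforms and Hadamard factorization. They allow nonparametric signals and errors of any size, but they need errors that are independent across times or coordinates. We replace that structural assumption by a bound on size alone.

Several of our tools come from other fields. Zeros of Fourier transforms are used to identify blurs in imaging \cite{Cannon,LB}, and non-Gaussianity is a classical source of identification in errors-in-variables regression \cite{Rei}. The Lie algebra in our proof is the estimation algebra of nonlinear filtering \cite{HM}. Our lower bound combines signed L\'evy measures \cite{LPS,Pas} with a one-dimensional cluster expansion \cite{KP}. The main new step for the upper bounds is to show that the zeros of the multi-time transforms determine the whole diffusion.

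Section \ref{setup} states the hypotheses and Section \ref{estim} defines the estimators. Section \ref{zeros} studies the zeros of the unobservable transforms. The three theorems are in Section \ref{accuracy}, and Section \ref{examples} discusses examples. Two longer proofs are placed in the appendices.

\section{Indirect Observability Setup}\label{setup}

\subsection{Basic Hypotheses}

\paragraph{Notations.} We write $|\cdot|$ for Euclidean norms, $\|\cdot\|_p$ for $L^p$ norms, and $z\cdot x=\sum z_jx_j$, also for complex $z$. The homogeneous part of degree $k$ of a polynomial $U$ is $U_k$. A homogeneous polynomial, or form, is \emph{positive} if it is $>0$ away from the origin. Constants $c,C>0$ may change from line to line and never depend on $N$ or on the errors.

\paragraph{Unobservable diffusions.} Fix $r\ge1$, an even integer $d\ge4$ and a time step $\Delta>0$. Let $\cO$ be the set of pairs $\theta=(a,U)$ such that $a$ is a symmetric positive definite $r\times r$ matrix, and $U$ is a real polynomial of degree $d$ on $\bR^r$ with $U(0)=0$ and $U_d$ positive. This is an open subset of a finite-dimensional vector space. Under $\theta$, the process $X_t$ is the stationary solution of
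\begin{equation}\label{SDE}
dX_t=-a\nabla U(X_t)\,dt+\sqrt{2a}\,dW_t ,
\end{equation}
and has density $\pi\propto e^{-U}$. We call $\theta$ \emph{centered} if $\bE_\theta X_0=0$. The unknown parameter lies in a known compact set $\Theta\subset\cO$ of centered parameters. Centering removes a trivial ambiguity, since a constant can always be moved from the signal to the error.

\paragraph{Observable data.} We observe
\begin{equation}\label{data}
Y_m=X_{m\Delta}+Z_m,\qquad m=1,\dots,N,
\end{equation}
where the sequence $Z=(Z_m)$ is \emph{independent of the process $X$} and otherwise arbitrary. We measure its size by
\[
\rho_N=\Big(\frac1N\sum_{m=1}^N|Z_m|^4\Big)^{1/4}
\qquad\text{or}\qquad
s_N=\inf\Big\{s>0:\ \frac1N\sum_{m=1}^Ne^{|Z_m|/s}\le2\Big\}.
\]
The hypothesis $\sup_m\|Z_m\|_4\le\rho$ of \cite{ART} gives $\bE\rho_N^4\le\rho^4$.

\subsection{Multi-time Transforms}

A \emph{frequency} is a finite sum $\xi=\sum_{k=0}^nz_k\delta_{t_k}$ with $z_k\in\bC^r$ and $t_0\le\dots\le t_n$. Set
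\[
\xi(X)=\sum_k z_k\cdot X_{t_k},\qquad \phi_\theta(\xi)=\bE_\theta\, e^{\xi(X)} .
\]
Conjugation by $\psi=\pi^{1/2}$ turns the generator of \eqref{SDE} into
\[
H=\tr(a\nabla^2)-V,\qquad V=V_{a,U}=\tfrac14\nabla U\cdot a\nabla U-\tfrac12\tr(a\nabla^2U).
\]
The polynomial $V$ has a positive leading form of degree $2d-2$. With $\tau_k=t_k-t_{k-1}$, the Markov property gives
\begin{equation}\label{product}
\phi_\theta(\xi)=\int\psi\; e^{z_0\cdot x}e^{\tau_1H}e^{z_1\cdot x}\cdots e^{\tau_nH}e^{z_n\cdot x}\psi\,dx .
\end{equation}
We use three standard properties.
\begin{itemize}
\item[(P1)] $H\le0$ is self-adjoint, $e^{tH}$ is of trace class for $t>0$, and $\ker H$ is spanned by $\psi$. The spectral gap is bounded below on $\Theta$.
\item[(P2)] The expression \eqref{product} is entire in $z$ and jointly smooth in $(\theta,z,\tau)$ for $\tau_k\ge0$. Differentiation in $\tau_k$ inserts a factor $H$.
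\item[(P3)] Let $\delta>0$, keep $z$ bounded, and freeze some of the $\tau_k$. In the others, \eqref{product} has a bounded holomorphic extension to $\{\re\tau_k>\delta\}$. Its first derivatives in $\theta$ have holomorphic extensions of at most polynomial growth.
\end{itemize}
We recall why they hold. Since $V\ge|x|^2-C$, the Feynman--Kac kernel of $e^{tH}$ is dominated by a Mehler kernel. So $e^{tH}$ is Hilbert--Schmidt and norm continuous in $\theta$, and its kernel is positive, which gives (P1).

Let $\cE$ be the Fr\'echet space with seminorms $\sup e^{k|x|}|\partial^\alpha f|$. Differentiating the Feynman--Kac formula in $x$ shows that the $e^{tH}$ act on $\cE$, equicontinuously for $(t,\theta)$ in compact sets. Then (P2) follows from $\partial_te^{tH}=He^{tH}$ and Duhamel's formula
\[
\partial_\theta e^{tH}=\int_0^te^{(t-s)H}(\partial_\theta H)e^{sH}ds .
\]
Finally, the Mehler bound makes all operators $e^{k|x|}H^je^{\delta H}$ bounded on $L^2$. By interior elliptic estimates, $e^{\delta H}$ maps $L^2$ continuously into $\cE$. Hence, for every $\delta>0$, the $e^{tH}$ with $\re t\ge\delta$ are equicontinuous on $\cE$. Taking Duhamel's integral along the broken line $0,\ \delta/2,\ t-\delta/2,\ t$ gives (P3).

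\section{Parameter Estimators Based on Empirical Transforms}\label{estim}

\subsection{Admissible Frequencies and Estimators}

Let $\bK$ be either $i\bR$ or $\bC$. A frequency is \emph{admissible} if all $t_k\in\Delta\bZ$ and all $z_k\in\bK^r$. For $n\ge1$ put
\[
\Xi_n=\Big\{\sum_{k=0}^nz_k\delta_{k\Delta}:\ z_k\in\bK^r,\ \sum_k|z_k|\le n\Big\}.
\]
For $\xi\in\Xi_n$ and $N\ge2n$, the observable empirical transform is
\[
\hat\phi(\xi)=\frac1{N-n}\sum_{m=1}^{N-n}\exp\Big(\sum_{k=0}^nz_k\cdot Y_{m+k}\Big).
\]
Let $\Theta_N\subset\Theta$ be a finite $N^{-1/2}$-net of $\Theta$. Our first estimator selects the model at whose zeros $\hat\phi$ is smallest.

\begin{mydef}
The estimator $\hat\theta$ minimizes over $\theta'\in\Theta_N$ the criterion
\[
J(\theta')=\sup\{|\hat\phi(\xi)|:\ \xi\in\Xi_n,\ \phi_{\theta'}(\xi)=0\},\qquad\sup\emptyset=0 .
\]
\end{mydef}

The second estimator discards all cumulants of order at most three. Let $\Xi^0\subset\Xi_n$ be a ball of purely imaginary frequencies, centered at $0$, on which $|\phi_\theta-1|\le1/4$ for all $\theta\in\Theta$. Let $\|f\|_*$ be the uniform distance on $\Xi^0$ from $f$ to the complex polynomials of degree $\le3$.

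\begin{mydef}
If $|\hat\phi-1|\le1/2$ on $\Xi^0$, the estimator $\check\theta$ minimizes $\|\log\hat\phi-\log\phi_{\theta'}\|_*$ over $\theta'\in\Theta_N$. Otherwise it is a fixed element of $\Theta$.
\end{mydef}
For $N<2n$, both estimators are set equal to a fixed element of $\Theta$.

\subsection{Sensitivity of Empirical Transforms to the Errors}

Let $w_m(\xi)=\exp(\sum_kz_k\cdot Z_{m+k})$, let $\hat w$ be the average of $w_1,\dots,w_{N-n}$, and put
\[
\omega_N=\sup_{\Xi_n}|\hat\phi-\phi_\theta\,\hat w| ,
\]
where $\theta$ is the true parameter.

\begin{mypro}\label{PropFluct}
Fix $n$ and let $N\ge2n$. The following bounds hold uniformly in $\theta\in\Theta$.\\
(I) If $\bK=i\bR$, then $\bE[\omega_N^2\mid Z]\le C(1+\rho_N^2)/N$ and $\sup_{\Xi_n}|\hat w-1|\le C\rho_N$.\\
(II) If $\bK=\bC$ and $s_N\le s\le1/(2n+2)$, then $\bE[\omega_N^2\mid Z]\le C/N$ and $\sup_{\Xi_n}|\hat w-1|\le Cs$.
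\end{mypro}

\begin{proof}
By independence we may treat $Z$ as deterministic. Fix $p>2r(n+1)$, and consider centered variables $F_m=F(X_{m\Delta},\dots,X_{(m+n)\Delta})$ in $L^p$. Let $\bE_i$ denote conditional expectation given the path up to time $i\Delta$. By (P1) and Riesz--Thorin interpolation, $\|\bE_{m-j}F_m\|_p\le Ce^{-cj}\|F_0\|_p$. Write
\[
F_m=\sum_{j\ge-n}(\bE_{m-j}-\bE_{m-j-1})F_m .
\]
For fixed $j$ the terms are martingale differences in $m$. Burkholder's inequality, summed over $j$, gives for all complex numbers $c_m$
\begin{equation}\label{burk}
\Big\|\sum_mc_mF_m\Big\|_p\le C\|F_0\|_p\Big(\sum_m|c_m|^2\Big)^{1/2}.
\end{equation}
Now $\hat\phi-\phi_\theta\hat w$ is the average of $w_m(\xi)\,[e^{\xi(X_{m\Delta+\cdot})}-\phi_\theta(\xi)]$. Apply \eqref{burk} to this average and to its first derivatives in $\xi$. The embedding $W^{1,p}(\Xi_n)\subset C(\Xi_n)$ yields
\[
\bE\,\omega_N^2\le\frac CN\,\sup_{\Xi_n}\frac1N\sum_m\big(|w_m|^2+|\nabla w_m|^2\big).
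\]
In case (I), $|w_m|=1$ and $|w_m-1|+|\nabla w_m|\le C\sum_k|Z_{m+k}|$. In case (II),
\[
|w_m|^2+|\nabla w_m|^2\le C\sum_ke^{(2n+2)|Z_{m+k}|},\qquad
|w_m-1|\le ns\sum_k\big(e^{|Z_{m+k}|/s}-1\big),
\]
the second bound by convexity. Averaging over $m$ finishes the proof.
\end{proof}

Thus small errors multiply the transform by an unknown factor close to $1$. This factor does not move the zeros.

\section{Zeros of the Unobservable Transforms}\label{zeros}

In this section, \emph{the choice $\bK=i\bR$ is allowed only for even potentials}. In that case $\phi_\theta$ is real at admissible frequencies. A \emph{simple zero} of $\phi_\theta$ is an admissible $\xi$ such that $\phi_\theta(\xi)=0$ and $\frac d{du}\phi_\theta(\xi+u\zeta)|_{u=0}\ne0$ for some admissible $\zeta$.

\begin{mypro}\label{PropRigid}
Let $\theta\in\cO$ be centered, with $U$ even if $\bK=i\bR$.\\
(I) If $\theta'\in\cO$ is centered and $\phi_{\theta'}$ vanishes at every simple zero of $\phi_\theta$, then $\theta'=\theta$.\\
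(II) Let $v$ be a direction in parameter space with $\partial_v\bE_\theta X_0=0$. If $\partial_v\phi_\theta$ vanishes at every simple zero of $\phi_\theta$, then $v=0$.
\end{mypro}

The proof occupies Appendix \ref{AppA}. It shows that a zero determines, up to one scalar factor, the action of all iterated commutators of $H,x_1,\dots,x_r$, and then recovers $\theta$ from the relations among these commutators. Compactness gives a quantitative version.

\begin{mypro}\label{PropSep}
Assume that $\bK=\bC$, or that $\bK=i\bR$ and all potentials in $\Theta$ are even. There exist $n$ and $c>0$ such that, for all distinct $\theta,\theta'\in\Theta$, some $\xi\in\Xi_n$ satisfies
\[
\phi_\theta(\xi)=0,\qquad|\phi_{\theta'}(\xi)|\ge c\,|\theta'-\theta| .
\]
\end{mypro}

\begin{proof}
Otherwise, for each $j$ there is a pair $\theta_j\ne\theta_j'$ violating the statement with $n=j$ and $c=1/j$. Pass to a subsequence along which $\theta_j\to\theta$, $\theta_j'\to\theta'$ and $(\theta_j'-\theta_j)/|\theta_j'-\theta_j|\to v$. On frequencies with any given support we have, locally uniformly,
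\begin{equation}\label{secant}
\frac{\phi_{\theta_j'}-\phi_{\theta_j}}{|\theta_j'-\theta_j|}\longrightarrow
\chi=\begin{cases}(\phi_{\theta'}-\phi_\theta)/|\theta'-\theta|&\text{if }\theta'\ne\theta,\\
\partial_v\phi_\theta&\text{if }\theta'=\theta.\end{cases}
\end{equation}
In the second case $\partial_v\bE_\theta X_0=0$, because $\Theta$ consists of centered parameters. By Proposition \ref{PropRigid}, $\chi(\xi)\ne0$ at some simple zero $\xi$ of $\phi_\theta$. Let $\zeta$ be as in the definition of a simple zero. By stationarity we may assume that $\xi$ and $\zeta$ are carried by nonnegative times.

The functions $\phi_{\theta_j}$ have admissible zeros $\xi+u_j\zeta$ with $u_j\to0$. This follows from Hurwitz's theorem if $\bK=\bC$, and from the change of sign if $\bK=i\bR$. For large $j$ these zeros belong to $\Xi_j$, and \eqref{secant} contradicts the choice of $\theta_j,\theta_j'$.
\end{proof}

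\section{Accuracy of Parameter Estimators under Indirect Observability}\label{accuracy}

Our first result shows that consistency does not require the errors to tend to zero.

\begin{mytho}\label{ThExact}
Consider the setup of Section \ref{setup}, with any $\Delta>0$. There exist $n$, $\rho_*>0$ and $C$, depending only on $\Theta$ and $\Delta$, such that
\[
\bE_\theta\big[\,|\hat\theta-\theta|^2\mid Z\,\big]\le\frac CN\qquad\text{for all }\theta\in\Theta\text{ and all }N,
\]
in each of the following situations:\\
(I) all potentials in $\Theta$ are even, $\bK=i\bR$, and $\rho_N\le\rho_*$;\\
(II) the potentials need not be even, $\bK=\bC$, and $s_N\le\rho_*$.
\end{mytho}

For example, let the potentials be even and let $Z$ be stationary and ergodic with $\|Z_0\|_4<\rho_*$. By the ergodic theorem, $\hat\theta-\theta=O_P(N^{-1/2})$. If we know only that $\sup_m\|Z_m\|_4\le\rho$, the condition in (I) fails with probability at most $(\rho/\rho_*)^4$. Part (II) covers all errors bounded by $\rho_*\log2$.

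\begin{proof}
Take $n$ from Proposition \ref{PropSep}. Since $\Theta$ is bounded, we may assume $N\ge2n$. By Proposition \ref{PropFluct} we can choose $\rho_*$ so that $|\hat w-1|\le1/2$ on $\Xi_n$ and $\bE[\omega_N^2\mid Z]\le C/N$.

At every zero of $\phi_{\theta'}$ in $\Xi_n$ we have $|\phi_\theta|\le C|\theta'-\theta|$, by (P2). If $\theta'\ne\theta$, Proposition \ref{PropSep} gives one such zero at which $|\phi_\theta|\ge c|\theta'-\theta|$. Hence
\[
\tfrac c2\,|\theta'-\theta|-\omega_N\le J(\theta')\le C|\theta'-\theta|+\omega_N .
\]
Comparing $\hat\theta$ with a point of $\Theta_N$ nearest to $\theta$ gives $|\hat\theta-\theta|\le C(\omega_N+N^{-1/2})$.
\end{proof}

\begin{mytho}\label{ThFour}
Consider the setup of Section \ref{setup}, with any $\Delta>0$. There exist $n$ and $C$, depending only on $\Theta$ and $\Delta$, such that for all $\theta\in\Theta$ and all $N$
\[
\bE_\theta\big[\,|\check\theta-\theta|^2\mid Z\,\big]^{1/2}\le C\big(\rho_N^4+N^{-1/2}\big).
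\]
In particular, $\bE_\theta|\check\theta-\theta|\le C(\rho^4+N^{-1/2})$ whenever $\sup_m\|Z_m\|_4\le\rho$.
\end{mytho}

\begin{proof}
Take $n$ from Proposition \ref{PropSep} with $\bK=\bC$. We first show that
\begin{equation}\label{logsep}
\|\log\phi_{\theta'}-\log\phi_\theta\|_*\ge c|\theta'-\theta|\qquad\text{on }\Theta\times\Theta .
\end{equation}
If this fails, take pairs $\theta_j\ne\theta_j'$ for which the left side is $o(|\theta_j'-\theta_j|)$, and pass to the limit as in \eqref{secant}. Then $\log\phi_{\theta'}-\log\phi_\theta$ in the first case, or $\partial_v\log\phi_\theta$ in the second, is a polynomial on $\Xi^0$. By analytic continuation, $\chi$ is the product of $\phi_\theta$ and an entire function on $\bC^{r(n+1)}$. On the other hand, apply Proposition \ref{PropSep} to $\theta_j,\theta_j'$. Any limit point $\xi$ of the resulting frequencies satisfies $\phi_\theta(\xi)=0$ and $\chi(\xi)\ne0$. This contradiction proves \eqref{logsep}.

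Now define $\omega_N$ with imaginary frequencies. The derivatives of $\hat w$ of order $k\le4$ are $O(\rho_N^k)$. For small $\rho_N$, the fourth derivatives of $\log\hat w$ are therefore $O(\rho_N^4)$, and Taylor's formula gives $\|\log\hat w\|_*\le C\rho_N^4$. If $\rho_N$ and $\omega_N$ are both below a small constant, then $|\hat\phi-1|\le1/2$ on $\Xi^0$ and
\[
\|\log\hat\phi-\log\phi_\theta\|_*\le C(\rho_N^4+\omega_N).
\]
With \eqref{logsep} this gives $|\check\theta-\theta|\le C(\rho_N^4+\omega_N+N^{-1/2})$. The same bound holds in the remaining cases because $\Theta$ is bounded. Proposition \ref{PropFluct}(I) completes the proof.
\end{proof}

The next result shows that the exponent $4$ is optimal, and that the symmetry hypothesis in Theorem \ref{ThExact}(I) cannot be dropped.

\begin{mytho}\label{ThLower}
Let $r=1$ and $U(x)=x^4/4-hx$ with $h\ne0$. Let $X^a$ be the stationary solution of \eqref{SDE} minus its mean. There exist $\tau_0,c>0$, depending only on $h$, with the following property. Let $a\Delta\ge\tau_0$, let $0<\rho\le1$, and put $a'=a+c\rho^4/\Delta$. Then there are centered stationary ergodic sequences $Z,Z'$, independent of the diffusions, with $\|Z_0\|_4\le\rho$ and $\|Z_0'\|_4\le\rho$, such that
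\[
(X^a_{m\Delta}+Z_m)_{m\in\bZ}\quad\text{and}\quad(X^{a'}_{m\Delta}+Z_m')_{m\in\bZ}
\]
have the same law. Hence any estimator of the diffusion coefficient, even one using the whole sequence, errs by at least $c\rho^4/(2\Delta)$ with probability at least $1/2$ in one of these two models.
\end{mytho}

The proof needs a division property of the density $\pi$. Let $L=\partial^2-U'\partial$. Let $e_0=1,e_1,\dots$ be a real orthonormal basis of $L^2(\pi)$ with $Le_k=-\lambda_ke_k$ and $0=\lambda_0<\lambda_1\le\cdots$.

\begin{mypro}\label{PropDiv}
For $U=x^4/4-hx$ with $h\ne0$, the characteristic function $\hat\pi$ has no real zero. Moreover, for all $j,k\ge0$ there is a real signed measure $\mu_{jk}$ on $\bR$ such that
\[
e_je_k\,\pi=\pi*\mu_{jk},\qquad\int(1+|x|)^4\,|\mu_{jk}|(dx)\le C_0e^{C_0(\lambda_j+\lambda_k)},
\]
where $C_0$ depends only on $h$.
\end{mypro}
This is proved in Appendix \ref{AppB}.

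\paragraph{Proof of Theorem \ref{ThLower}.}
The mean of $\pi$ does not depend on $a$, so we may work with the uncentered diffusions. Put $\tau=a\Delta$. The sampled chain has transition density $(1+g_\tau(x,x'))\pi(x')$, where
\[
g_\tau(x,x')=\sum_{k\ge1}e^{-\tau\lambda_k}e_k(x)e_k(x').
\]

\emph{A signed L\'evy measure.} Let $\mathbb S$ be the additive group of finitely supported real sequences $(x_m)_{m\in\bZ}$. The real signed measures on $\mathbb S$ with finite norm
\[
\|\mu\|=\int\Big(1+\sum_m|x_m|\Big)^4|\mu|(dx)
\]
form a commutative unital Banach algebra under convolution, which we write as a product. Set $\hat\mu(y)=\int e^{i\sum y_mx_m}\mu(dx)$. Let $S$ be the isometric shift defined by $\widehat{S\mu}(y)=\hat\mu(y_{\cdot-1})$. For $l\ge1$ define, on the coordinates $-l,\dots,0$,
\[
\gamma_l=\sum_{k_1,\dots,k_l\ge1}e^{-\tau(\lambda_{k_1}+\dots+\lambda_{k_l})}\,
\mu_{0k_1}\otimes\mu_{k_1k_2}\otimes\dots\otimes\mu_{k_l0}.
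\]
By Proposition \ref{PropDiv}, both $\|\gamma_l\|$ and $\|\partial_\tau\gamma_l\|$ are at most $C_0\beta^l$, where
\[
\beta=C_0\sum_{k\ge1}e^{-(\tau-2C_0-1)\lambda_k}\longrightarrow0\quad\text{as }\tau\to\infty .
\]
Consider the equation
\begin{equation}\label{fixed}
\eta=\sum_{l\ge1}\gamma_l\prod_{j=1}^l(1+S^j\eta)^{-1}.
\end{equation}
On the ball $\|\eta\|\le1/2$, its right side has norm at most $C_0\sum_l(2\beta)^l$ and Lipschitz constant at most $2C_0\sum_ll(2\beta)^l$. Choose $\tau_0$ so that both are $\le1/2$ for $\tau\ge\tau_0$. Then \eqref{fixed} has a unique solution in this ball. The solution $\eta$ and the measure $\ell_\tau=\log(1+\eta)$ are Lipschitz functions of $\tau\in[\tau_0,\infty)$.

We claim that for every finitely supported real sequence $y$,
\begin{equation}\label{LK}
\bE\exp\Big(i\sum_my_mX_{m\Delta}\Big)=\prod_m\hat\pi(y_m)\;\exp\Big(\sum_{m\in\bZ}\hat\ell_\tau(y_{m+\cdot})\Big).
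\end{equation}
We may assume $y_m=0$ for $m\le0$. For $k\ge1$ the measure $\mu_{0k}$ has total mass $\int e_k\pi=0$. So $\hat\gamma_l(y_{m+\cdot})=0$ if $y_m=0$ or $y_{m-l}=0$. By \eqref{fixed}, $\hat\eta(y_{m+\cdot})=0$ whenever $y_m=0$. In particular the sum in \eqref{LK} is finite and $\hat\ell_\tau(0)=0$.

Again by \eqref{fixed}, the products $Q_m=\prod_{j\le m}(1+\hat\eta(y_{j+\cdot}))$ satisfy
\[
Q_m=1\quad(m\le0),\qquad
Q_m=Q_{m-1}+\sum_{l=1}^{m-1}\hat\gamma_l(y_{m+\cdot})\,Q_{m-l-1}\quad(m\ge1).
\]
The ratios $\bE\exp(i\sum_{j\le m}y_jX_{j\Delta})/\prod_{j\le m}\hat\pi(y_j)$ satisfy the same recursion. To see this, expand the joint density $\prod_{j=1}^m\pi(x_j)\prod_{j=2}^m(1+g_\tau(x_{j-1},x_j))$, and group the terms by the number $l$ of consecutive factors $g_\tau$ ending at $m$. This proves \eqref{LK}.

\emph{The errors.} Put $\tau'=a'\Delta$, and let $\ell_{\tau'}-\ell_\tau=\nu^+-\nu^-$ be the Jordan decomposition. The two parts have equal mass, and $\|\nu^\pm\|\le C(\tau'-\tau)$. Let $\Pi^\pm$ be Poisson processes on $\bZ\times\mathbb S$, independent of the diffusions, whose intensities are counting measure times $\nu^\pm$. Define
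\[
Z_m^\pm=\sum_{(j,x)\in\Pi^\pm}x_{m-j}.
\]
These sums converge absolutely almost surely, since $\int\sum_m|x_m|\,d\nu^\pm<\infty$. Each sequence is a shift-equivariant function of an i.i.d.\ sequence, so it is stationary and ergodic. Its characteristic functional is
\[
\exp\sum_j\big(\hat\nu^\pm(y_{j+\cdot})-\hat\nu^\pm(0)\big).
\]
By \eqref{LK}, the sequences $X^a_{m\Delta}+Z_m^+$ and $X^{a'}_{m\Delta}+Z_m^-$ have the same law.

In particular $Z^+$ and $Z^-$ have the same mean. Subtract it to obtain $Z$ and $Z'$. For $k\le4$, the $k$-th cumulant of $Z_0^\pm$ is $\int\sum_mx_m^k\,d\nu^\pm$, which is bounded by $\|\nu^\pm\|$. The centered fourth moment is therefore at most $\|\nu^\pm\|+3\|\nu^\pm\|^2$. Since $\tau'-\tau=c\rho^4$, this is at most $\rho^4$ for small $c$. The statement on estimators follows from the triangle inequality. \qed

\section{Examples and Role of the Hypotheses}\label{examples}

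\paragraph{Double wells and coupled oscillators.} Theorem \ref{ThExact}(I) applies to
\[
dX_t=(\alpha X_t-\beta X_t^3)\,dt+\sigma\,dW_t,
\]
with $(\alpha,\beta,\sigma)$ unknown in a compact subset of $\bR\times(0,\infty)^2$. It also applies to potentials $\sum_j\beta_jx_j^4+x\cdot Mx$, with $\beta_j>0$, $M$ and $a$ all unknown in a compact set. For the family $x^4/4-hx$ with stationary ergodic errors, small errors cause no asymptotic bias at $h=0$. Any tilt creates a barrier of order $\rho^4$ at large sampling steps.

\paragraph{Dependent errors and large errors.} The process $(1+\eta)X_t$ is again of the form \eqref{SDE}. Its parameter is at distance of order $\eta$ from $\theta$, and its $L^4$ distance from $X_t$ is also of order $\eta$. So, as in \cite{ART}, the order $\rho$ cannot be improved without independence. A threshold in Theorem \ref{ThExact} is also necessary: in the sum of two independent diffusions, either one may be the signal.

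\paragraph{Covariance estimators and Gaussian diffusions.} Let the error be $\eta$ times an independent copy of $X$. The data then have the mean and lagged covariances of $\sqrt{1+\eta^2}\,X$. Hence no function of these moments determines the scale of $X$ to better than order $\rho^2$. For a centered Ornstein--Uhlenbeck process the two laws coincide, so this bound holds for every estimator. The condition $d\ge4$ is therefore essential.

\paragraph{Square-root volatility processes.} Consider two independent stationary square-root diffusions with the same reversion rate and volatility coefficient, and with means $\mu$ and $\eta$. Their sum is the square-root diffusion with mean $\mu+\eta$ \cite{SW}. The second summand has a Gamma law with shape proportional to $\eta$, so its $L^4$ norm is $O(\eta^{1/4})$. A barrier of order $\rho^4$ is thus immediate for this infinitely divisible signal. The signal in Theorem \ref{ThLower} has lighter than Gaussian tails and is not infinitely divisible. There the signed measure $\ell_\tau$ takes the place of a L\'evy measure.

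\section{Conclusions}

For the polynomial gradient diffusions studied here, the accuracy $\rho$ of \cite{ART} is the cost of dependence between signal and error. With signal-independent errors the accuracy improves to $\rho^4$, and this exponent is optimal over the class. For even potentials, or under exponential moments, errors below a fixed size leave no asymptotic bias, whatever their serial dependence.

The window length $n$ and the threshold $\rho_*$ come from a compactness argument and are not explicit. The lower bound is proved for tilted quartic potentials and large sampling steps. We have not classified the non-even potentials for which a $\rho^4$ barrier occurs, and we do not know whether the barrier persists under continuous observation.

\appendix
\section{Zeros Determine the Diffusion}\label{AppA}

We prove Proposition \ref{PropRigid}. Write $\phi=\phi_\theta$. Let $\tilde\phi$ denote $\phi_{\theta'}$ in case (I) and $\partial_v\phi_\theta$ in case (II). The statement is invariant under linear changes of coordinates in $\bR^r$, so we assume $a=I$.

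\medskip\noindent
\textbf{Step 1. A degree count.}
Let $b$ be a positive definite matrix. Let $U$ and $U'$ have positive leading forms of degree $d$, and suppose that $R=U-U'$ has degree $k\ge1$. Then
\begin{equation}\label{degree}
V_{b,U}-V_{b,U'}=\tfrac14\nabla R\cdot b\nabla(U+U')-\tfrac12\tr(b\nabla^2R)
\end{equation}
has degree exactly $k+d-2$, with leading form $\frac14\nabla R_k\cdot b\nabla(U_d+U_d')$. Indeed, if this form vanished, $R_k$ would be constant along the flow of $-b\nabla(U_d+U_d')$. All trajectories of that flow tend to $0$, so $R_k$ would be zero.

\medskip\noindent
\textbf{Step 2. Polynomials generated by commutators.}
For polynomials $f,g$, viewed as multiplication operators,
\[
\tfrac12[[H,f],g]=\Gamma(f,g):=\nabla f\cdot a\nabla g,\qquad\tfrac12[H,[H,x_j]]=(a\nabla V)_j .
\]
In the free real Lie algebra on letters $\g_0,\dots,\g_r$, put $A\circ A'=\frac12[[\g_0,A],A']$. Let $\mathfrak F$ be the smallest subspace that is stable under $\circ$ and contains $\g_j$ and $\frac12[\g_0,[\g_0,\g_j]]$ for $1\le j\le r$. The substitution $\g_0\mapsto H$, $\g_j\mapsto x_j$ sends each $A\in\mathfrak F$ to a polynomial $f_{A,\theta}$, whose coefficients are polynomial in $\theta$. Let $\cF=\cF_\theta$ be the space of these polynomials. It contains the affine functions and the $\partial_jV$, and it is stable under $\Gamma$ and under $\partial_j=\Gamma(x_j,\cdot)$.

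We claim that, after a rotation, $\{1,\dots,r\}$ is partitioned into blocks $B$ such that
\begin{equation}\label{blocks}
\cF=\sum_B\bR[x_B].
\end{equation}

Let $\mathcal J$ be the space of symmetric matrices $M$ for which $q_M=\frac12x\cdot Mx$ lies in $\cF$. We have $\Gamma(q_M,q_{M'})=q_{MM'+M'M}$. So $\mathcal J$ contains the positive powers of its elements, and hence their spectral projections for nonzero eigenvalues. Put $D=2d-2$. The Hessians $M_\alpha$ of the $\partial^\alpha V$ with $|\alpha|=D-2$ belong to $\mathcal J$. They have no common null vector, because $V_D$ is positive. So $\sum M_\alpha^2\in\mathcal J$ is invertible, and $I\in\mathcal J$.

Write $I$ as a sum of as many mutually orthogonal nonzero projections from $\mathcal J$ as possible, and let $E$ be one of them. The operator $\Gamma(q_{I-E},\cdot)$ is the Euler operator in the variables $(I-E)x$. The projection onto its kernel, $f\mapsto f(Ex)$, therefore preserves $\cF$. Thus $EME\in\mathcal J$ for all $M\in\mathcal J$, and maximality forces $EME\in\bR E$.

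Suppose that the range of $E$ contains orthonormal vectors $y,y'$. Let $M$ and $M'$ be the Hessians of $\partial_y^{D-2}V$ and $\partial_y^{D-3}\partial_{y'}V$. Then
\[
0<\partial_y^DV=y\cdot My=y'\cdot My'=y\cdot M'y'=0,
\]
a contradiction. So all the projections have rank one. We take their ranges as coordinate axes.

The operators $x_j\partial_j$ now preserve $\cF$, so $\cF$ is spanned by monomials. It contains $x_j^{D-1}$, which occurs in $\partial_jV$, and hence $x_j^3$. Applying $\Gamma(x_j^3,\cdot)=3x_j^2\partial_j$ gives all powers of $x_j$. Write $j\sim k$ if $x_jx_k\in\cF$. This is an equivalence relation, since $\Gamma(x_ix_j,x_jx_k)=x_ix_k$ for distinct $i,j,k$. Its classes are the blocks.

For distinct $j\sim k$, the operator $\Gamma(x_jx_k,\cdot)=x_k\partial_j+x_j\partial_k$ lets us move one unit of degree from $x_j$ to $x_k$ in any monomial of $\cF$. Hence $\bR[x_B]\subset\cF$. Conversely, differentiating a monomial of $\cF$ divisible by $x_jx_k$ shows that $j\sim k$. This proves \eqref{blocks}.

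\medskip\noindent
\textbf{Step 3. The diffusion splits along the blocks.}
Call a monomial \emph{mixed} if it involves at least two blocks. A mixed monomial of degree $\ge3$ has a mixed first derivative. Since all $\partial_jV$ lie in $\cF$, no such monomial occurs in $V$. In particular $|\nabla U_d|^2$ is a sum of functions of the separate blocks. The same is then true of
\[
U_d(x)=\inf_\gamma\frac12\int_0^\infty\big(|\dot\gamma|^2+|\nabla U_d(\gamma)|^2\big)dt ,
\]
where $\gamma$ runs over paths from $x$ to $0$. This formula follows from $U_d(x)=-\int\nabla U_d(\gamma)\cdot\dot\gamma\,dt$, with equality along the descending gradient flow.

Suppose that the mixed part $R$ of $U$ is nonzero. Its degree $k$ then satisfies $2\le k<d$. By Step 1, $V-V_{I,U-R}$ has the nonzero leading form $\frac12\nabla R_k\cdot\nabla U_d$. All monomials of this form are mixed and of degree $\ge4$, while $V_{I,U-R}$ has no mixed monomial. This is a contradiction, so $U=\sum_BU_B(x_B)$ with $U_B(0)=0$.

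The blocks of $X$ are thus independent diffusions of the form \eqref{SDE}, and $\phi=\prod_B\phi_B$. For admissible $\xi$ carried by $(-\infty,0]$, put
\[
\Lambda_\theta(f)=\bE_\theta\big[e^{\xi(X)}f(X_0)\big].
\]
We shall use the following fact:
\begin{equation}\label{nonzero}
\text{if }\phi_{B'}(\xi)\ne0\text{ for all }B'\ne B,\text{ then }\Lambda_\theta\text{ is not identically zero on }\bR[x_B].
\end{equation}
By independence it suffices to treat a single block. Then $\Lambda_\theta$ is integration against a function in $\cE$. This function is nonzero, because all operators in \eqref{product} are injective. Its Fourier transform is entire, so it has a nonzero moment.

\medskip\noindent
\textbf{Step 4. Differentiation along commutators.}
For $z\in(\bC^r)^l$ and $\tau\in[0,\infty)^l$, let
\[
\nu(z,\tau)=\sum_{k=1}^lz_k\delta_{\tau_1+\dots+\tau_k}.
\]
Take a word $w=\g_{j_1}\cdots\g_{j_l}$ and small numbers $s_k\ge0$. If $j_k=0$, set $\tau_k=s_k$ and $z_k=0$. Otherwise set $\tau_k=0$ and let $z_k$ be $s_k$ times the $j_k$-th basis vector. Call the resulting frequency $\nu_w(s)$. For a function $F(\nu)$ that is smooth along all these families, define
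\[
D_wF=\partial_{s_1}\cdots\partial_{s_l}F(\nu_w(s))\big|_{s=0},
\]
and extend linearly in $w$.

Setting $s_k=0$ deletes the $k$-th letter. So Leibniz's formula gives
\[
D_w(FG)=\sum D_{w'}F\,D_{w''}G,
\]
summed over the splittings of $w$ into two complementary subwords. The map $w\mapsto\sum w'\otimes w''$ is an algebra homomorphism. It sends $A$ to $A\otimes1+1\otimes A$ when $A$ is a letter, and this property passes to commutators (compare \cite{Ree}). Hence, for every Lie polynomial $A$,
\begin{equation}\label{leibniz}
D_A(FG)=F(0)\,D_AG+G(0)\,D_AF .
\end{equation}
Moreover, by \eqref{product} and (P2), for admissible $\xi$ carried by $(-\infty,0]$,
\begin{equation}\label{DA}
D_A\,\phi_\theta(\xi+\cdot)=\Lambda_\theta(f_{A,\theta}),\qquad A\in\mathfrak F .
\end{equation}

\medskip\noindent
\textbf{Step 5. Every block has simple zeros.}
Call $(\xi,\zeta)$ a \emph{$B$-pair of order $q$} if both frequencies are admissible, $\zeta$ involves only coordinates in $B$, and $u\mapsto\phi(\xi+u\zeta)$ has a zero of finite order $q\ge1$ at $u=0$. When $\bK=i\bR$ we also require $q$ to be odd. We always shift such a pair in time so that it is carried by $(-\infty,0]$. Since the order is finite, the hypothesis of \eqref{nonzero} holds at $\xi$.

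Such pairs exist. Suppose first that $\bK=\bC$. The Laplace transform of one coordinate of $X_0$ in $B$ is entire, of order at most $d/(d-1)<2$. If it had no zero, Hadamard's theorem would make it the exponential of an affine function, and that coordinate would be constant.

Suppose next that $\bK=i\bR$. Marcinkiewicz's theorem \cite{Mar} states that the exponential of a polynomial of degree $>2$ on $\bR$ is not a characteristic function. If the real function $y\mapsto\phi_B(iy\delta_0)$ were nonnegative, Fourier inversion would make $e^{-U_B}$ a characteristic function. Restriction to a coordinate axis rules this out. So the function changes sign along some line, and has a zero of odd order on it.

Choose a $B$-pair of minimal order $q$, and put
\[
\Phi(u,z,\tau)=\phi(\xi+u\zeta+\nu(z,\tau)).
\]
Note that $\Phi(u,0,\tau)$ does not depend on $\tau$. Fix a closed disc about $0$ in which it has no other zero. Let $\tau$ range over $[0,1]^l$, or over $\{\re\tau_k>\delta\}$. On either set $\Phi$ is bounded for bounded $(u,z)$, by (P2) and (P3). Cauchy's estimates and Rouch\'e's theorem show that for small $z$, uniformly on that set, $\Phi(\cdot,z,\tau)$ has exactly $q$ zeros in the disc. Their mean $\bar u(z,\tau)$ is given by a contour integral, so it inherits the smoothness and analyticity of $\Phi$. We claim that
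\begin{equation}\label{nosplit}
\partial_u^j\Phi(\bar u(z,\tau),z,\tau)=0,\qquad0\le j<q .
\end{equation}

First let $z\in(\bK^r)^l$, and let all $\tau_k>\delta$ be multiples of $\Delta$. If $\bK=\bC$, each zero in the disc defines a $B$-pair. If $\bK=i\bR$, the $q$ zeros are symmetric under conjugation, so one of them is real and of odd order, and it defines a $B$-pair. By minimality this zero has order $q$, which proves \eqref{nosplit} for these $(z,\tau)$.

A holomorphic function of polynomial growth on $\{\re t>\delta\}$ that vanishes at all large multiples of $\Delta$ is identically zero. This follows from Blaschke's condition after division by a power of $1+t$. Applying this in each $\tau_k$, and the identity theorem in $z$, gives \eqref{nosplit} on $\{\re\tau_k>\delta\}$ for small complex $z$. Since $\delta$ is arbitrary, the identity theorem in $z$ and continuity in $\tau$ extend it to all $\tau\in[0,1]^l$ and all $z$ in a fixed neighborhood of $0$.

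For real $\tau$, the number $\bar u$ depends only on the frequency $\nu=\nu(z,\tau)$. Taylor's formula in $u$ at $\bar u$ gives
\[
\phi(\xi+\nu)=\bar u(\nu)^q\,G(\nu),\qquad\bar u(0)=0,\quad G(0)\ne0,
\]
with $G$ smooth. If $q\ge2$, then \eqref{leibniz} and \eqref{DA} give $\Lambda_\theta=0$ on $\cF$, contrary to \eqref{blocks} and \eqref{nonzero}. Hence $q=1$.

Now take any $B$-pair of order one. It is minimal, so the construction above applies to it. For the admissible $\nu$ considered there, $\xi+\bar u\zeta+\nu$ is a simple zero of $\phi$, so $\tilde\phi$ vanishes at it. By (P3), the same continuation argument extends this vanishing to all $\tau\in[0,1]^l$ and small $z$. Thus $\tilde\phi(\xi+\nu)=\bar u(\nu)\tilde G(\nu)$ with $\tilde G$ smooth. By \eqref{leibniz} and \eqref{DA}, the constant $\alpha=\tilde G(0)/G(0)$ satisfies
\begin{equation}\label{alpha}
D_A\,\tilde\phi(\xi+\cdot)=\alpha\,\Lambda_\theta(f_{A,\theta})\qquad\text{for all }A\in\mathfrak F .
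\end{equation}

\medskip\noindent
\textbf{Step 6. Relations among commutators are preserved.}
Write $f_A=f_{A,\theta}$. Put $f_A'=f_{A,\theta'}$ in case (I), and $\dot f_A=\partial_vf_{A,\theta}$ in case (II). We prove that
\begin{equation}\label{star}
\text{if }f_A\text{ is constant, then so is }f_A',\text{ respectively }\dot f_A .
\end{equation}
Note first that if $y\in\bR^r$ has a nonzero coordinate in $B$, then $\partial_y\cF\supset\bR[x_B]$.

\emph{Case (I).} Here \eqref{alpha} reads $\Lambda_{\theta'}(f_A')=\alpha\Lambda_\theta(f_A)$. For each block $B$ we can arrange that $\alpha\ne0$. Take a $B$-pair $(\xi,\zeta)$ of order one, and consider the admissible frequencies carried by the times of $\xi$ and $\zeta$. In this space, the zeros of $\phi$ near $\xi$ form a smooth hypersurface, real or complex according to $\bK$. Each of its points forms with $\zeta$ a $B$-pair of order one.

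Steps 2 and 3, applied to $\theta'$ in its own coordinates, write $\phi_{\theta'}$ as a product of nonzero analytic functions of disjoint groups of variables. Two such factors vanish together only in codimension at least two. So we may move $\xi$ along the hypersurface until exactly one of them vanishes. Then \eqref{nonzero}, applied to $\theta'$, shows that $\Lambda_{\theta'}\ne0$ on $\cF_{\theta'}$. Hence $\alpha\ne0$.

Suppose now that $f_A$ is constant and $f_A'$ is not. Replacing $A$ by $\g_j\circ A$ keeps $f_A$ constant and applies $(a'\nabla)_j$ to $f_A'$. So we may assume that $f_A'=y\cdot x+\text{const}$ with $y\ne0$. For $A_1=\sum_jy_j\g_j-A$ and any $A_2\in\mathfrak F$ we obtain
\[
f_{A_1\circ A_2}=\partial_yf_{A_2},\qquad f'_{A_1\circ A_2}=0 .
\]
Choose a block $B$ in which $y$ has a nonzero coordinate, and a $B$-pair with $\alpha\ne0$. Then $\Lambda_\theta=0$ on $\bR[x_B]$, contrary to \eqref{nonzero}.

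\emph{Case (II).} Here \eqref{alpha} reads
\[
(\partial_v\Lambda_\theta)(f_A)+\Lambda_\theta(\dot f_A)=\alpha\Lambda_\theta(f_A).
\]
Both $\Lambda_\theta$ and $\partial_v\Lambda_\theta$ vanish on constants, since $\phi(\xi)=\tilde\phi(\xi)=0$. So for every pair of order one, $\Lambda_\theta$ vanishes on
\[
\mathcal N=\{\dot f_A:\ f_A\text{ is constant}\}.
\]
If $f_A$ is constant, then $f_{A\circ A_2}=0$ and $\dot f_{A\circ A_2}=\Gamma(\dot f_A,f_{A_2})$. Thus $\Gamma(\mathcal N,\cF)\subset\mathcal N$. If $\mathcal N$ contained a nonconstant polynomial, differentiation would give an element $y\cdot x+\text{const}$ with $y\ne0$. Then $\mathcal N\supset\partial_y\cF$, again contrary to \eqref{nonzero}. This proves \eqref{star}.

\medskip\noindent
\textbf{Step 7. Recovering the parameter.}
The remaining argument is algebraic and treats both cases together. In case (II) we use coefficients in $\bR[\iota]/(\iota^2)$ and put $\theta'=(a',U')=\theta+\iota v$, so that $f_A'=f_A+\iota\dot f_A$. In both cases $a'$ is symmetric and invertible. By \eqref{star}, the formula
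\[
(Tf_A)(x)=f_A'(a'x)
\]
defines a linear map on $\cF$, with values taken modulo constants. Put $\tilde V(x)=V_{a',U'}(a'x)$. The definitions in Step 2 give, modulo constants,
\[
Tx_j=(a'x)_j,\quad T\partial_jf=\partial_jTf,\quad
T\Gamma(f,g)=\nabla Tf\cdot(a')^{-1}\nabla Tg,\quad T\partial_jV=\partial_j\tilde V .
\]

The first two identities imply $\nabla Tq_I=a'(x-p)$ for a constant vector $p$. In case (II), $p$ is a multiple of $\iota$. Replacing $U'$ by $U'(\cdot+a'p)$ replaces each $Tf$ by $Tf(\cdot+p)$, so we may assume $p=0$. The third identity then shows that $T$ commutes with the Euler operator $x\cdot\nabla$. So $T$ maps forms of degree $k\ge1$ to forms of degree $k$. Comparing derivatives of order $k$ by means of the first two identities gives
\[
\nabla Tf=a'\nabla f\qquad\text{for all }f\in\cF .
\]
Taking $f=q_M$, we see that $a'M$ is symmetric for every symmetric block-diagonal $M$. Hence $a'$ is diagonal, and equal to a scalar $\kappa_B$ on each block. The fourth identity now yields
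\[
\tilde V=\sum_B\kappa_BV_{I,U_B}+\text{an affine function}.
\]

Define $U''(x)=\sum_B\kappa_BU_B(x_B/\kappa_B)$. Direct substitution gives
\begin{equation}\label{last}
(V_{a',U'}-V_{a',U''})(a'x)=\tfrac12\sum_B(1-\kappa_B)\tr\nabla^2U_B(x_B)+\text{an affine function}.
\end{equation}
The right side has degree at most $d-2$, so $U'-U''$ is constant by Step 1. That step also applies in case (II): there $U'-U''=\iota R$ with $R$ real, and \eqref{degree} becomes $\frac\iota2(\nabla R\cdot\nabla U-\tr\nabla^2R)$.

The left side of \eqref{last} is therefore zero. Each $\tr\nabla^2U_B$ has degree $d-2\ge2$, since a positive form is not harmonic. So all $\kappa_B=1$, that is, $a'=a$.

Undoing the translation, $U'=U(\cdot-p)+\text{const}$. In case (I) the mean under $\theta'$ equals $p$. In case (II), $p=\iota\,\partial_v\bE_\theta X_0$. So $p=0$ in both cases, and the constant vanishes because potentials are zero at the origin. This proves Proposition \ref{PropRigid}. \qed

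\section{Division by the Tilted Quartic Density}\label{AppB}

We prove Proposition \ref{PropDiv}. By reflection we may assume $h>0$. We use two published results.
\begin{itemize}
\item All zeros of $w\mapsto\int_\bR e^{wx-x^4/4}dx$ are purely imaginary (P\'olya \cite{Pol}). In particular $\hat\pi$ has no real zero.
\item If a continuous potential $V$ is comparable to $|x|^b$ at infinity, with $b>2$, then the semigroup of $\partial^2-V$ is intrinsically ultracontractive (Davies and Simon \cite[Section 6]{DS}). Here $b=6$, and the statement means that $e^{tL}$ is bounded from $L^2(\pi)$ to $L^\infty$ for $t>0$.
\end{itemize}

\medskip\noindent
\textbf{Step 1. Eigenfunctions on the real line.}
Let $f$ be one of the $e_k$, with eigenvalue $-\lambda$. In Steps 1 and 2, $K$ denotes a quantity of the form $Ce^{C\lambda}$, where $C$ depends only on $h$. Ultracontractivity gives $|f|\le K$ on $\bR$. The function $f$ is an entire solution of
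\begin{equation}\label{ode}
(e^{-U}f')'=-\lambda e^{-U}f .
\end{equation}
Since $e^{-U}f'$ and its derivative are integrable, it tends to $0$ at $\pm\infty$. Integrate \eqref{ode} from the nearer end of the line and use the convexity of $U$. For real $|u|\ge u_0(h)\ge2$ this gives $|f'(u)|\le K/|U'(u)|\le K|u|^{-3}$. So $f(+\infty)$ exists, and $|f(u)-f(+\infty)|\le Ku^{-2}$ for $u\ge u_0$.

\medskip\noindent
\textbf{Step 2. Eigenfunctions in the complex plane.}
Put $\omega=\sqrt{1+\lambda}$ and $y=\omega|f|+|f'|$. By \eqref{ode}, along any unit-speed segment $y$ grows at rate at most $(\omega+h+|x|^3)y$. Since $\int f^2\pi=1$ and $\int(f')^2\pi=\lambda$, we have $y\le C\omega$ somewhere in $[-1,1]$. Gronwall's lemma gives first $y(0)\le K$, and then
\begin{equation}\label{crude}
|f(x)|\le K\exp\big(|x|^4/4+|x|^2\big),\qquad x\in\bC .
\end{equation}

Next let $|u|\ge u_0$ and $0\le v\le\frac32|u|$. In this range
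\[
\partial_v\re U(u+iv)=v^3-3u^2v\le-\tfrac34u^2v .
\]
Integrate \eqref{ode} along the vertical segment from $u$ to $u+iv$. With $M(v)=\max_{0\le s\le v}|f(u+is)|$, we get
\[
|f'(u+iv)|\le K|u|^{-3}+\lambda M(v)\int_0^ve^{-\frac38u^2(v^2-s^2)}ds
\le K|u|^{-3}+\lambda M(v)\min\Big(v,\frac3{u^2v}\Big).
\]
The integral of this minimum over $0\le v\le\frac32|u|$ is at most $Cu^{-2}\log|u|$. Gronwall's lemma therefore gives, in the same range,
\begin{equation}\label{sector}
|f(u+iv)|\le K,\qquad|f(u+iv)-f(u)|\le Ku^{-2}\log|u| .
\end{equation}

\medskip\noindent
\textbf{Step 3. Ratios of Laplace transforms.}
From now on $f=e_je_k$, and $K$ has the form $Ce^{C(\lambda_j+\lambda_k)}$. Put
\[
P(x)=x^4/4-wx,\qquad F_f(w)=\int_\bR f(x)e^{-P(x)}dx .
\]
Let $b=\re w\in[h/2,3h/2]$ and let $\im w\to+\infty$. The principal root $x_*=w^{1/3}=u_*+iv$ is a critical point of $P$. We have $b=u_*^3-3u_*v^2$, so $u_*^2\ge3v^2$. Also $u_*/v\to\sqrt3$, and $v$ is of order $|w|^{1/3}$.

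By \eqref{sector} we may move the contour to the line $\im x=v$. On this line, expansion gives
\[
g(u):=\re\big(P(u+iv)-P(x_*)\big)=\tfrac14(u^2-u_*^2)^2+\frac b{2u_*}(u-u_*)^2 .
\]
Consequently
\begin{equation}\label{halves}
u_*\int_0^\infty e^{-g}du\le C,\qquad u_*\int_{-\infty}^0e^{-g}du\le Ce^{-bu_*/2}.
\end{equation}
On $u\ge0$ substitute $u=u_*+t/u_*$. There $g\ge t^2/4$, so dominated convergence gives, uniformly in $b$,
\[
u_*e^{P(x_*)}F_1(w)\longrightarrow\int_\bR\exp\big(-\tfrac32(1+i/\sqrt3)^2t^2\big)dt\ne0 .
\]
Hence, for $\im w$ beyond a threshold depending only on $h$,
\[
\Big|\frac{F_f(w)}{F_1(w)}-f(+\infty)\Big|\le Cu_*\int_\bR|f(u+iv)-f(+\infty)|\,e^{-g(u)}du .
\]

We split the last integral into three parts. By Step 1, \eqref{sector} and \eqref{halves}, the part $u\ge2v/3$ contributes at most $Kv^{-2}\log v$, and the part $u\le-2v/3$ at most $Ke^{-hu_*/4}$. On $|u|\le2v/3$, the bound \eqref{crude} gives
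\[
|f(u+iv)|\le K\exp\big(\tfrac12(\tfrac{13}9)^2v^4+3v^2\big),\qquad\text{while}\qquad
g(u)\ge\tfrac14(\tfrac{23}9)^2v^4 .
\]
The difference of the two coefficients of $v^4$ is $191/324>1/2$, so this part contributes at most $Ke^{-v^4/2}$.

Conjugation handles $\im w\to-\infty$. On the remaining compact part of the strip, $F_1$ has no zero by P\'olya's theorem, and $|F_f|\le K$. Altogether,
\begin{equation}\label{ratio}
\Big|\frac{F_f(w)}{F_1(w)}-f(+\infty)\Big|\le K(1+|w|)^{-3/5},\qquad h/2\le\re w\le3h/2 .
\end{equation}

\medskip\noindent
\textbf{Step 4. Inversion.}
By \eqref{ratio}, the function
\[
G(z)=F_f(h+z)/F_1(h+z)-f(+\infty)
\]
is holomorphic on $|\re z|\le h/2$, with $L^2$ norm at most $K$ on each vertical line. By the Paley--Wiener theorem for a strip, $G(z)=\int e^{zx}m(x)\,dx$ with $\|e^{h|x|/2}m\|_{L^2}\le K$. The function $m$ is real, because $G$ is real on the real axis. Cauchy--Schwarz gives $\int(1+|x|)^4|m|\,dx\le K$.

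Put $\mu_{jk}=f(+\infty)\delta_0+m\,dx$. The measures $f\pi$ and $\pi*\mu_{jk}$ both have Fourier transform $y\mapsto F_f(h+iy)/F_1(h)$, so they are equal. This proves Proposition \ref{PropDiv}. \qed

\end{document}
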